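\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\E{\mathcal{E}}
\def\bfe{{\bf e}}
\numberwithin{equation}{section}

\title{The worst-case plateau of minimum weighted norm and kernel interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the largest uniform error of kernel interpolation over the unit ball of the kernel space and over all sampling sets with mesh norm at most $h$. Consider a radial weight on $\R^d$ that is nondecreasing and convex on a log-log scale, as for the Mat\'ern and Gaussian kernels. We prove that the error is between $1$ and $10$ times the square root of the spectral mass outside the slab $|\xi_1|\leq\pi/(2h)$, for every $d$ and $h$. For Sobolev weights of order $s>d/2$ on the torus and $h\leq 1/(200s\sqrt d)$, we obtain the best constant in an estimate of W.~Li up to an absolute factor. This constant was expected to grow with $s$, but for fixed $d$ it decays like $s^{-(d+1)/4}(2/\pi)^s$. When $h\to0$ and then $s\to\infty$, our upper and lower bounds differ by a factor less than $1.31$. We also find the exact rates for mixed Sobolev weights and the two-layer neural tangent kernel.
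\end{abstract}

{\bf AMS Math Classification: } 41A05, 41A17, 41A44, 42A15, 94A20

\section{Introduction}

\subsection{Motivation}

Suppose that a function $f$ is sampled on a finite set $X$, and let $f_p$ be the interpolant with $p$ parameters that has the smallest weighted norm. Under a compatibility condition on the basis and the weight, Li \cite{li} proved that $f_p$ tends to a kernel interpolant $f_\infty$ as $p\to\infty$. The error curve therefore levels off, and its limiting value is called the {\it plateau}. The height of the plateau decides whether heavy over-parameterization pays off.

For the Sobolev weight of order $s>d/2$ on the torus, the first case of Theorem 4.2 in \cite{li} states that
\begin{equation}\label{eq:li}
\|f-f_\infty\|_{L^\infty(\T^d)}\leq C\,h_X^{s-d/2}\|f\|_{W^s(\T^d)}
\end{equation}
once the mesh norm $h_X$ is small enough. The exponent is classical. However, as Li points out, in a learning problem the set $X$ is fixed and it is the weight that one gets to choose. Inequality \eqref{eq:li} cannot be used to compare two values of $s$ unless we know how $C$ depends on $s$. Li expects $C$ to increase with $s$, and leaves the choice of $s$ open.

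This leads to the question of this paper. Given the weight and the mesh norm, how high can the plateau be? We look for an answer with no hidden dependence on the weight or on the dimension.

\subsection{Contributions}

Let $\E(h)$ be the supremum of $\|f-f_\infty\|_{L^\infty}$ over all $f$ of weighted norm at most one and all $X$ with $h_X\leq h$. Our main finding is that $\E(h)$ is governed by the spectrum of the kernel along a single line. Let $w$ be nondecreasing, with $\log w(r)$ a convex function of $\log r$. For the weight $w(|\xi|)$ on $\R^d$, we prove that
\begin{equation}\label{eq:main}
\sqrt{I\Big(\frac{\pi}{2h}\Big)}\leq\E(h)\leq 10\sqrt{I\Big(\frac{\pi}{2h}\Big)},
\qquad I(r):=\frac{1}{(2\pi)^d}\int_{|\xi_1|>r}\frac{d\xi}{w(|\xi|)},
\end{equation}
for all $d\geq1$ and $h>0$. A version with explicit correction factors holds on the torus for $h\leq1/(8\sqrt d)$. The lower bounds come from functions that vanish on $X$, so they apply to every number of parameters and to every other recovery method.

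For Sobolev weights on the torus and $h\leq1/(200s\sqrt d)$, it follows that the best constant in \eqref{eq:li} lies between $0.95\,C_{d,s}$ and $10\,C_{d,s}$, where
\begin{equation}\label{eq:C}
C_{d,s}:=\Big(\frac2\pi\Big)^{\nu}\Big(\frac{\Gamma(\nu+\frac12)}{2^d\,\pi^{(d+1)/2}\,\nu\,\Gamma(s)}\Big)^{1/2},\qquad \nu:=s-\frac d2 .
\end{equation}
This quantity decreases exponentially in $s$. If $d$ is fixed, $h\to0$, and then $s\to\infty$, the factors $0.95$ and $10$ can be replaced by $\sqrt\pi\approx1.77$ and $2\pi/e\approx2.31$. We do not determine the exact factor. As an application, we find an order $s$ for which Sobolev interpolation of a class of analytic functions is worst-case optimal, up to a factor independent of $h$.

We also test two other estimates from \cite{li}. For mixed Sobolev weights the rate is exactly $h^{s-1/2}$, so the rate $h^{ds}$ stated in Proposition D.1 there cannot hold. For the two-layer neural tangent kernel, the rate $h^{1/2}$ is exact on the unit ball of the kernel space, with constants that do not depend on the dimension.

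All of our results concern the uniform norm, targets in the kernel space, and domains without boundary.

\subsection{Related work}

Error bounds in terms of the mesh norm are surveyed in \cite{wendland}. For a fixed Sobolev space the exponents are well understood, through characterizations of good sampling sets \cite{krieg} and inverse theorems \cite{wenzel}. The constants in those results depend on $s$ and $d$ in an unspecified way. Madych and Nelson \cite{madych} obtained exponential rates for analytic kernels, and Rieger and Zwicknagl \cite{rieger} did so by following the dependence of sampling inequalities on $s$. Pesenson \cite{pesenson} proved inequalities with a factor of the form $(Ch)^s$ on manifolds. These works give upper bounds and do not identify the optimal constants. We know of no earlier two-sided estimate that is uniform in the weight and the dimension.

The closest result to ours is Beurling's sampling theorem \cite{beurling}. If a bounded function $g$ has spectrum in the ball of radius $a$ and $ah_X<\pi/2$, then its samples on $X$ control its supremum. Olevskii and Ulanovskii \cite{olevskii} proved this with the constant $1/\cos(ah_X)$, by restricting $g$ to the line that joins a maximum point to a nearest sample. They also show sharpness by means of parallel hyperplanes. We borrow both of these ideas. Explicit frame bounds based on the same argument are in \cite{adcock}.

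Applying Beurling's theorem to the low frequencies of $f-f_\infty$ gives
\[
\E(h)\leq\Big(1+\frac1{\cos(ah)}\Big)\Big(\frac1{(2\pi)^d}\int_{|\xi|>a}\frac{d\xi}{w(|\xi|)}\Big)^{1/2},\qquad 0<a<\frac{\pi}{2h}.
\]
This already explains the base $2/\pi$ in \eqref{eq:C}. However, it involves the mass outside a ball rather than a slab, and its prefactor blows up at the critical frequency. For Sobolev weights in a fixed dimension it is too large by a factor of order $s^{(d+3)/4}$. We remove both losses by applying an interpolation formula of Riesz--Boas type \cite[Chapter 11]{boas} to functions that are not band-limited, and showing that its remainder vanishes linearly at the edge of the band.

Two further ingredients are classical. Our lower bounds rely on aliasing, as in the analysis of kriging on grids \cite{stein}. The factor $2\pi/e$ comes from adapting the potential theoretic proof of Bernstein's inequality, see \cite{baran}.

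\subsection{Organization}

Section \ref{sec:notation} describes the kernels under consideration, and Section \ref{sec:general} contains the general bounds. Sections \ref{sec:fourier} and \ref{sec:sphere} apply them on the torus and the sphere. The proofs for these three sections are in Appendices \ref{app:A}, \ref{app:B}, and \ref{app:C}.

\section{Notation and assumptions}\label{sec:notation}

\subsection{Notation}

The domain $\Omega$ is $\R^d$, the torus $\T^d=\R^d/\Z^d$, or the sphere $\S^{d-1}$ with $d\geq3$, each with its geodesic distance. We write $|\cdot|$ for the Euclidean norm, $\bfe_1$ for the first coordinate vector, and $x_+=\max(x,0)$. Target functions are real-valued. Sampling sets are finite on $\T^d$ and $\S^{d-1}$, and locally finite on $\R^d$. The mesh norm of $X$ is $h_X:=\sup_{x\in\Omega}\operatorname{dist}(x,X)$. Throughout, $h>0$ and $R$ are related by
\[
R:=\frac{\pi}{2h}.
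\]

Let $H_K$ be the reproducing kernel Hilbert space of a kernel $K$, with norm $\|\cdot\|_K$. For $f\in H_K$, let $f_\infty$ be the element of smallest norm that agrees with $f$ on $X$. The {\it worst-case plateau} is
\[
\E(h):=\sup\big\{\|f-f_\infty\|_{L^\infty(\Omega)}\colon \|f\|_K\leq1,\ h_X\leq h\big\}.
\]
Since $f-f_\infty$ is the orthogonal projection of $f$ onto the functions that vanish on $X$,
\begin{equation}\label{eq:zeros}
\E(h)=\sup\big\{\|g\|_{L^\infty(\Omega)}\colon \|g\|_K\leq1,\ g|_X=0,\ h_X\leq h\big\}.
\end{equation}
For such a $g$, the targets $g$ and $-g$ produce the same data. Hence every recovery method has error at least $\|g\|_{L^\infty}$ on one of them.

\subsection{Main assumptions}

\begin{definition}[Invariant kernel]
We call $K$ {\it invariant} in each of the following cases.
\begin{itemize}
\item $\Omega=\T^d$ and $K(x,y)=\sum_{k\in\Z^d}\omega_k^{-1}e^{2\pi ik\cdot(x-y)}$, where $\omega$ is positive and even and $1/\omega$ is summable. Then $\|f\|_K^2=\sum_k\omega_k|\hat f_k|^2$.
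\item $\Omega=\R^d$ and $K(x,y)=(2\pi)^{-d}\int\omega(\xi)^{-1}e^{i\xi\cdot(x-y)}\,d\xi$, where $\omega$ is positive and even and $1/\omega$ is integrable. Then $\|f\|_K^2=(2\pi)^{-d}\int\omega|\hat f|^2\,d\xi$.
\item $\Omega=\S^{d-1}$ and $K(x,y)$ is a continuous positive-definite function of $x\cdot y$.
\end{itemize}
\end{definition}

\begin{definition}[Directional tail]
Let $K$ be invariant and let $\gamma\colon\R\to\Omega$ be a geodesic with unit speed. By Bochner's theorem there is a finite positive measure $\mu_\gamma$ on $\R$ with $K(\gamma(t),\gamma(t'))=\int e^{i\xi(t-t')}\,d\mu_\gamma(\xi)$. The {\it directional tail} of $K$ is
\[
T(r):=\sup_\gamma\mu_\gamma\big(\{\xi\colon|\xi|>r\}\big).
\]
\end{definition}

On the torus, $T(r)$ is the supremum over unit vectors $\theta$ of
\[
T_\theta(r):=\sum_{|2\pi k\cdot\theta|>r}\omega_k^{-1}.
\]

\begin{definition}[Regular weight]
A weight is {\it regular} if $\omega(\xi)=w(|\xi|)$ on $\R^d$, or $\omega_k=w(2\pi|k|)$ on $\T^d$, where $w\colon[0,\infty)\to(0,\infty)$ is nondecreasing, $u\mapsto\log w(e^u)$ is convex, and $1/w(|\xi|)$ is integrable on $\R^d$. In either case we define $I(r)$ as in \eqref{eq:main}.
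\end{definition}

Examples are $w(r)=(1+\ell^2r^2)^s$ with $\ell>0$ and $s>d/2$, and $w(r)=\exp(\sigma r^\alpha)$ with $\sigma,\alpha>0$. For a regular weight on $\R^d$, rotation invariance gives $T=I$.

\section{The plateau and the directional tail}\label{sec:general}

\subsection{An upper bound for invariant kernels}

Our first result needs no regularity of the weight and no restriction on $h$. It is proved in Appendix \ref{sec:upper}.

\begin{theorem}\label{thm:upper}
Let $K$ be an invariant kernel and $h>0$.
\begin{enumerate}
\item[(a)] For every $0<b<1$,
\[
\E(h)\leq\frac{1+\sqrt2}{1-\sin(\pi b/2)}\sqrt{T(bR)}.
\]
\item[(b)] Suppose that $A,\kappa\geq0$ and $T(r)\leq A(R/r)^\kappa$ for all $r\geq R/2$. Then
\[
\E(h)\leq\frac{16}{\sqrt3}\sqrt A .
\]
\end{enumerate}
\end{theorem}

The point of part (b) is that its constant does not depend on $\kappa$. Under the same hypothesis, part (a) would lose a factor of order $\kappa^2$ for large $\kappa$.

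\subsection{Matching bounds for regular weights}

The next theorem is our main result. Its proof is in Appendix \ref{sec:main}. Note that $16/\sqrt3<9.24$.

\begin{theorem}\label{thm:main}
Let $d\geq1$ and let the weight be regular.
\begin{enumerate}
\item[(a)] On $\R^d$, for every $h>0$,
\[
\sqrt{I(R)}\leq\E(h)\leq\frac{16}{\sqrt3}\sqrt{I(R)}.
\]
\item[(b)] On $\T^d$, for $0<h\leq1/(8\sqrt d)$ and $\beta:=\exp(10\sqrt d\,h)$,
\[
\sqrt{\beta^{-d}I(\beta R)}\leq\E(h)\leq\frac{16}{\sqrt3}\sqrt{\beta^dI(R/\beta)}.
\]
\end{enumerate}
\end{theorem}

On $\R^d$, the function $I$ depends only on the restriction of the kernel to a line. Thus a radial kernel with a fixed profile has the same worst-case plateau, up to a factor of ten, in every dimension in which its weight is regular. Within this factor, the worst sampling sets are dense subsets of equally spaced parallel hyperplanes.

For example, for the Gaussian kernel $\exp(-|x-y|^2/(2\ell^2))$ on $\R^d$, the number $I(R)$ is the probability that a standard normal variable exceeds $\ell R$ in absolute value. The usual bounds for this probability show that, for all $d\geq1$ and $0<h\leq\ell$, the quantity $\E(h)$ is within absolute constant factors of
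\[
\sqrt{\frac h\ell}\,\exp\Big(-\frac{\pi^2\ell^2}{16h^2}\Big).
\]

\section{Example: Fourier series}\label{sec:fourier}

\subsection{Isotropic Sobolev spaces}

Let $\Omega=\T^d$ and $\omega_k=(1+4\pi^2|k|^2)^s$ for a real number $s>d/2$, so that $H_K=W^s(\T^d)$. We write $\E_s(h)$ for the worst-case plateau, and we define $\nu$ and $C_{d,s}$ by \eqref{eq:C}. The following is proved in Appendix \ref{sec:sobolev}.

\begin{theorem}\label{thm:sobolev}
For all $d\geq1$, $s>d/2$, and $0<h\leq1/(200s\sqrt d)$,
\[
0.95\,C_{d,s}\,h^{s-d/2}\leq\E_s(h)\leq10\,C_{d,s}\,h^{s-d/2}.
\]
\end{theorem}

For a fixed $X$, the error depends continuously on $f\in W^s(\T^d)$. The lower bound therefore remains true if only smooth targets are allowed, as in \cite{li}.

The constant $C_{d,s}$ is strictly decreasing in $s$, because $\Gamma$ is log-convex. By Stirling's formula, for fixed $d$ and $s\to\infty$,
\begin{equation}\label{eq:stirling}
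C_{d,s}=\big(1+o(1)\big)\,2^{-d/2}(\pi s)^{-(d+1)/4}\Big(\frac2\pi\Big)^{s-d/2}.
\end{equation}
In the range of the theorem, the price of a larger $s$ thus lies in the norm of the target and not in the constant. For large $s$ we can close most of the gap between the two bounds. The proof is in Appendix \ref{sec:asymptotic}.

\begin{theorem}\label{thm:asymptotic}
For each fixed $d\geq1$,
\[
\sqrt\pi\leq\liminf_{s\to\infty}\,\liminf_{h\to0}\frac{\E_s(h)}{C_{d,s}h^{s-d/2}}
\leq\limsup_{s\to\infty}\,\limsup_{h\to0}\frac{\E_s(h)}{C_{d,s}h^{s-d/2}}\leq\frac{2\pi}{e}.
\]
\end{theorem}

We do not know whether $\sqrt\pi$, the value given by parallel hyperplanes, is the true limit.

\subsection{Choice of the smoothness parameter}

Once the constant is known, the order $s$ can be tuned to the mesh norm. For $\sigma>0$, let $\mathcal A_\sigma$ be the class of functions on $\T^d$ with $\sum_ke^{4\pi\sigma|k|}|\hat f_k|^2\leq1$. These functions extend analytically to a tube of radius $\sigma$. The following is proved in Appendix \ref{sec:analytic}.

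\begin{corollary}\label{cor:analytic}
There are $c,C,h_0>0$, depending only on $d$ and $\sigma$, with the following properties for $0<h\leq h_0$. If $h_X\leq h$ and $f\in\mathcal A_\sigma$, then the Sobolev interpolant of order $s=\lceil\pi\sigma/(2h)\rceil$ satisfies
\[
\|f-f_\infty\|_{L^\infty(\T^d)}\leq C\,h^{-(d-1)/4}e^{-\pi\sigma/(2h)}.
\]
Conversely, there is a set $X$ with $h_X\leq h$ on which every recovery method has uniform error at least $c\,h^{-(d-1)/4}e^{-\pi\sigma/(2h)}$ for some $f\in\mathcal A_\sigma$.
\end{corollary}

\subsection{Mixed Sobolev spaces}

Our method does not require the weight to be radial. The next result is proved in Appendix \ref{sec:mixed}.

\begin{proposition}\label{prop:mixed}
Let $\Omega=\T^d$ and $\omega_k=\prod_{j=1}^d(1+4\pi^2k_j^2)^s$ with $s>1/2$. There are $c,C>0$, depending only on $d$ and $s$, such that $c\,h^{s-1/2}\leq\E(h)\leq C\,h^{s-1/2}$ for $0<h\leq1$.
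\end{proposition}

Consequently, the bound $Ch_X^{ds}$ in Proposition D.1 of the arXiv version of \cite{li} is incorrect. Its proof assigns the kernel H\"older smoothness $d(2s-1)$, whereas the restriction of the kernel to a coordinate axis has smoothness only $2s-1$. A small mesh norm alone does not allow mixed smoothness to overcome the curse of dimensionality.

\section{Example: spherical harmonics}\label{sec:sphere}

\subsection{Inner product kernels}

Consider a kernel of the form
\begin{equation}\label{eq:dot}
K(x,y)=\sum_{n=0}^\infty b_n(x\cdot y)^n,\qquad b_n\geq0,\qquad\sum_{n=0}^\infty b_n<\infty.
\end{equation}
It is positive-definite on every sphere. If $\sum_nb_n\cos^nt=\sum_{j\in\Z}a_je^{ijt}$, then $T(r)=\sum_{|j|>r}a_j$, which does not depend on $d$. Both results of this section are proved in Appendix \ref{app:C}.

\begin{theorem}\label{thm:sphere}
Let $K$ be as in \eqref{eq:dot}. On $\S^{d-1}$, for all $d\geq3$, $h>0$, and $0<b<1$,
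\[
\sqrt{T(R+1)}\leq\E(h)\leq\frac{1+\sqrt2}{1-\sin(\pi b/2)}\sqrt{T(bR)}.
\]
The lower bound still holds if the sampling sets may not contain antipodal pairs.
\end{theorem}

\subsection{Neural tangent kernels}

We use the normalization of \cite{bietti} for the neural tangent kernel of a two-layer ReLU network. If $t\in[0,\pi]$ is the angle between $x$ and $y$, then
\[
K_{\tan}(x,y)=\frac1\pi\big(2(\pi-t)\cos t+\sin t\big).
\]

\begin{corollary}\label{cor:ntk}
There are absolute constants $c,C>0$ such that the kernel $K_{\tan}$ on $\S^{d-1}$ satisfies $c\sqrt h\leq\E(h)\leq C\sqrt h$ for all $d\geq3$ and $0<h\leq1$.
\end{corollary}

On $H_{K_{\tan}}$ the norm is equivalent to that of $W^{d/2}(\S^{d-1})$, and smooth functions are dense. Hence the exponent in the bound $Ch_X^{1/2}\|f\|_{W^{d/2}}$ of \cite[Theorem 5.4]{li} cannot be increased. This does not rule out a faster rate in terms of a stronger norm of $f$.

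\appendix

\section{Proofs for Section \ref{sec:general}}\label{app:A}

\subsection{Preparation}

The upper bounds rest on a linear functional in one variable. For $0<b<1$ and $x\geq0$, set
\[
\Psi_b(x):=\min\Big\{\frac{4(x-b)_+}{1-b},\ \frac{1+\sqrt2}{1-\sin(\pi b/2)}\Big\}.
\]

\begin{lemma}\label{lem:line}
Let $t>0$ and $0<b<1$. There is a finite discrete real measure $\Lambda$ on $\R$ with the following properties.
\begin{enumerate}
\item[(i)] If $G\colon\R\to\R$ satisfies $G(0)=\sup|G|$ and $G(t)=0$, then $\int G\,d\Lambda\geq G(0)$.
\item[(ii)] For all $\xi\in\R$, we have $\big|\int e^{i\xi x}\,d\Lambda(x)\big|\leq\Psi_b(2t|\xi|/\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a:=\pi b/(2t)$, $\alpha:=\pi(1-b)/2$, and $u:=\alpha/a$. Then $a(u+t)=\pi/2$. Define
\[
\phi(\xi):=e^{i\xi u}-\sin\alpha\,e^{i\xi(u+t)}.
\]
Since $\phi(a)=\phi(-a)=\cos\alpha$, the $2a$-periodic extension $\phi_0$ of $\phi|_{[-a,a]}$ is continuous. Computing its Fourier coefficients gives
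\[
\phi_0(\xi)=\sum_{j\in\Z}(-1)^jc_je^{ij\pi\xi/a},\qquad
c_j:=\frac{\sin\alpha}{\alpha-j\pi}-\frac{\sin\alpha}{\pi/2-j\pi}=\frac{at\sin\alpha}{(\alpha-j\pi)(\pi/2-j\pi)}.
\]
The $c_j$ are positive and summable. Setting $\xi=a$ shows that $\sum_jc_j=\cos\alpha$. We define $\Lambda$ by
\[
(1-\cos\alpha)\int G\,d\Lambda:=G(0)-\sin\alpha\,G(t)-\sum_{j\in\Z}(-1)^jc_j\,G\Big(\frac{j\pi}a-u\Big).
\]
For $G$ as in (i), the last sum is at most $G(0)\cos\alpha$ in absolute value. This proves (i).

For (ii), let $m:=\phi-\phi_0$, so that the quantity to be estimated is $|m(\xi)|/(1-\cos\alpha)$. First,
\[
|m|\leq1+\sin\alpha+\cos\alpha\leq1+\sqrt2.
\]
Since $\cos\alpha=\sin(\pi b/2)$, this gives the second term in $\Psi_b$. Next, we claim that
\begin{equation}\label{eq:linear}
|m(\xi)|\leq2t\sin\alpha\,(|\xi|-a)_+.
\end{equation}
The function $|m|$ is even and vanishes on $[-a,a]$. For $a\leq\xi\leq3a$,
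\[
m(\xi)=\phi(\xi)-\phi(\xi-2a)=2i\sin\alpha\,e^{i(\xi-a)u}\big(1-e^{i(\xi-a)t}\big).
\]
Hence \eqref{eq:linear} holds on $[-a,3a]$. Moreover, for every $\xi$,
\[
|m(\xi)-m(\xi-4a)|=|1-e^{-4i\alpha}|=4\sin\alpha\sin(at)\leq2t\sin\alpha\cdot2a.
\]
Since $(\xi-5a)_++2a\leq\xi-a$ for $\xi\geq3a$, the claim follows by induction over intervals of length $4a$. Finally,
\[
\frac{2t\sin\alpha}{1-\cos\alpha}(|\xi|-a)_+=2t\cot\Big(\frac\alpha2\Big)(|\xi|-a)_+\leq\frac{4t}{\alpha}(|\xi|-a)_+=\frac{4(2t|\xi|/\pi-b)_+}{1-b}.\qedhere
\]
\end{proof}

The lower bounds use the next lemma. In it, $D$ is either $\R^d$ with the measure $(2\pi)^{-d}d\xi$, or one of the lattices $2\pi\Z^d$ and $\Z$ with counting measure. We interpret $0/0$ as $0$.

\begin{lemma}\label{lem:alias}
Let $v\geq0$ be even and integrable on $D$. Let $\rho>0$ with $2\rho\bfe_1\in D$, and assume that $v(\xi+2\rho\bfe_1)\leq v(\xi)$ whenever $\xi_1>-\rho$. Put $\tau:=\int_{|\xi_1|>\rho}v$. Then there is a real function $g(x)=\int_DF(\xi)e^{i\xi\cdot x}$ with $0\leq F\leq2v$ such that
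\[
g(x)=0\ \text{ whenever }\ e^{2i\rho x_1}=-1,\qquad g(0)=2\tau,\qquad\int_D\frac{F^2}{v}\leq4\tau.
\]
\end{lemma}

\begin{proof}
Let
\[
g(x):=2\operatorname{Re}\Big[\big(1+e^{-2i\rho x_1}\big)\int_{\xi_1>\rho}v(\xi)e^{i\xi\cdot x}\Big].
\]
This function has the required zeros and $g(0)=2\tau$. It corresponds to
\[
F(\xi)=v(\xi)\,{\bf 1}_{\{|\xi_1|>\rho\}}+v(\xi+2\rho\bfe_1)\,{\bf 1}_{\{\xi_1>-\rho\}}+v(\xi-2\rho\bfe_1)\,{\bf 1}_{\{\xi_1<\rho\}}.
\]
Each of the three terms is at most $v(\xi)$, and at most two of them are nonzero. Therefore $F\leq2v$ and $\int F^2/v\leq2\int F=4\tau$.
\end{proof}

\begin{lemma}\label{lem:regular}
A regular weight has the following properties.
\begin{enumerate}
\item[(i)] For every $r_0>0$ there is a $\kappa\geq0$ such that $I(r)\leq I(r_0)(r_0/r)^\kappa$ for all $r>0$.
\item[(ii)] If $\theta$ is a unit vector and $\eta:=\pi\sqrt d/r<1$, then
\[
(1+\eta)^{-d}I\big((1+\eta)^2r\big)\leq T_\theta(r)\leq(1+\eta)^dI\Big(\frac{1-\eta}{1+\eta}\,r\Big).
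\]
\end{enumerate}
\end{lemma}

\begin{proof}
The substitution $|\xi_j|=e^{u_j}$ gives
\[
I(e^y)=\pi^{-d}\int_{u_1>y}\exp\Big(\sum_{j=1}^du_j-\log w\big(e^{L(u)}\big)\Big)\,du,\qquad L(u):=\frac12\log\sum_{j=1}^de^{2u_j}.
\]
The function $L$ is convex, and $\log w(e^L)$ is a convex nondecreasing function of $L$. Hence the integrand, multiplied by ${\bf 1}_{\{u_1>y\}}$, is log-concave in $(u,y)$. Pr\'ekopa's theorem \cite{prekopa} states that marginals of log-concave functions are log-concave. Thus $y\mapsto\log I(e^y)$ is concave. It is also decreasing, and a supporting line at $y=\log r_0$ gives (i).

For (ii), tile $\R^d$ by the cubes $Q_k:=2\pi k+[-\pi,\pi)^d$. Every $\xi\in Q_k$ satisfies $|\xi-2\pi k|\leq\eta r$. If $|2\pi k\cdot\theta|>r$ and $\xi\in Q_k$, then $|\xi\cdot\theta|>(1-\eta)r$ and $|\xi|\leq(1+\eta)2\pi|k|$. If instead $|\xi\cdot\theta|>(1+\eta)r$ and $\xi\in Q_k$, then $|2\pi k\cdot\theta|>r$ and $2\pi|k|\leq(1+\eta)|\xi|$. As $w$ is nondecreasing,
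\[
\int_{|\xi\cdot\theta|>(1+\eta)r}\frac{d\xi}{w((1+\eta)|\xi|)}\leq(2\pi)^dT_\theta(r)\leq\int_{|\xi\cdot\theta|>(1-\eta)r}\frac{d\xi}{w(|\xi|/(1+\eta))}.
\]
A rotation and a dilation complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\begin{proof}
Let $g\neq0$ be as in \eqref{eq:zeros}. The maximum $M$ of $|g|$ is attained, since either $\Omega$ is compact or $\hat g\in L^1(\R^d)$. After a change of sign, $g(z)=M$ for some $z$. Let $\gamma$ be a geodesic with unit speed such that $\gamma(0)=z$ and $\gamma(t)\in X$ for some $0<t\leq h$.

We apply Lemma \ref{lem:line} to $G=g\circ\gamma$. By the reproducing property and the Cauchy--Schwarz inequality,
\[
M^2\leq\Big(\int G\,d\Lambda\Big)^2\leq\iint K(\gamma(x),\gamma(y))\,d\Lambda(x)\,d\Lambda(y)\leq\int\Psi_b\Big(\frac{2t|\xi|}{\pi}\Big)^2d\mu_\gamma(\xi).
\]
The function $\Psi_b$ is nondecreasing and $2t/\pi\leq1/R$. Fubini's theorem therefore gives
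\begin{equation}\label{eq:layer}
M^2\leq\int_b^\infty(\Psi_b^2)'(x)\,T(Rx)\,dx.
\end{equation}
Part (a) follows from $T(Rx)\leq T(bR)$.

Under the hypothesis of (b), inequality \eqref{eq:layer} gives $M^2\leq A\,J(b,\kappa)$ for $1/2\leq b<1$, where
\[
J(b,\kappa):=\int_b^\infty(\Psi_b^2)'(x)\,x^{-\kappa}\,dx.
\]
Suppose first that $\kappa\geq4$, and take $b=1-2/\kappa$. Since $(\Psi_b^2)'(x)\leq32(x-b)/(1-b)^2$ for almost every $x>b$,
\[
J(b,\kappa)\leq\frac{32\,b^{2-\kappa}}{(1-b)^2(\kappa-1)(\kappa-2)}=\frac{8\kappa}{\kappa-1}\Big(\frac{\kappa}{\kappa-2}\Big)^{\kappa-1}.
\]
The logarithm of the last factor is $2\operatorname{artanh}(y)/y$ with $y=1/(\kappa-1)$, which increases with $y$. So the right side decreases in $\kappa$, and it is at most its value $256/3$ at $\kappa=4$.

If $0\leq\kappa\leq4$, take $b=1/2$. The function $J(1/2,\cdot)$ is convex. We have just seen that $J(1/2,4)\leq256/3$, and $J(1/2,0)=(4+3\sqrt2)^2<68$. Hence $M^2\leq256A/3$ in all cases.
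\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{proof}
For $\rho>R$, the set $Z_\rho:=\{x\colon e^{2i\rho x_1}=-1\}$ is a union of parallel hyperplanes with mesh norm $\pi/(2\rho)<h$. It is well defined on the torus when $\rho\in\pi\Z$. A sufficiently fine grid $X\subset Z_\rho$ has $h_X\leq h$.

On $\R^d$, Lemma \ref{lem:alias} with $v=1/\omega$ and \eqref{eq:zeros} give $\E(h)^2\geq I(\rho)$. Letting $\rho$ decrease to $R$ proves the lower bound in (a). The upper bound follows from Theorem \ref{thm:upper}(b) and Lemma \ref{lem:regular}(i), because $T=I$.

On $\T^d$, the same construction gives
\begin{equation}\label{eq:toruslower}
\E(h)^2\geq T_{\bfe_1}(\rho),\qquad\text{where }\rho\in\pi\Z\text{ and }R<\rho\leq R+\pi.
\end{equation}
Put $\eta_0:=\pi\sqrt d/R=2\sqrt d\,h\leq1/4$, so that $\beta=e^{5\eta_0}$. Then $\rho\leq(1+\eta_0)R$ and $(1+\eta_0)^3\leq\beta$. The lower bound in (b) now follows from Lemma \ref{lem:regular}(ii).

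For $r\geq R/2$ we have $\eta\leq2\eta_0\leq1/2$ in that lemma, and hence $(1+\eta)/(1-\eta)\leq e^{5\eta/2}\leq\beta$. Using both parts of the lemma, with $r_0=R/\beta$, we obtain
\[
T(r)\leq\beta^dI(r/\beta)\leq\beta^dI(R/\beta)\,(R/r)^\kappa\qquad\text{for }r\geq R/2.
\]
Theorem \ref{thm:upper}(b) gives the upper bound.
\end{proof}

\section{Proofs for Section \ref{sec:fourier}}\label{app:B}

\subsection{Preparation}

For $w(r)=(1+r^2)^s$, integration in $\xi_2,\dots,\xi_d$ gives
\[
I(r)=2\nu B\int_r^\infty(1+x^2)^{-\nu-1/2}\,dx,\qquad
B:=\frac{\Gamma(\nu+\frac12)}{2^d\pi^{(d+1)/2}\nu\,\Gamma(s)}=\frac1{(2\pi)^d}\int_{|\xi_1|>1}\frac{d\xi}{|\xi|^{2s}}.
\]
Since $\nu+1/2\leq s$, it follows that
\begin{equation}\label{eq:Isob}
(1+r^{-2})^{-s}Br^{-2\nu}\leq I(r)\leq Br^{-2\nu},\qquad BR^{-2\nu}=(C_{d,s}h^\nu)^2.
\end{equation}

The next lemma is needed only for Theorem \ref{thm:asymptotic}. For $Y>0$, let
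\[
p(x):=\frac{\pi}{4Y}\operatorname{sech}^2\Big(\frac{\pi x}{2Y}\Big).
\]
This is the logistic probability density with scale $Y/\pi$. It satisfies $\int\sqrt p=\sqrt{\pi Y}$, and its entropy is $-\int p\log p=2+\log(Y/\pi)$.

\begin{lemma}\label{lem:strip}
Let $P$ be entire and bounded on the strip $0\leq\operatorname{Im}z\leq Y$, with $P(\R)\subset[-1,1]$. If $x_0\in\R$ and $|P(x_0)|<1$, then
\[
\exp\Big(\frac{Y|P'(x_0)|}{\sqrt{1-P(x_0)^2}}\Big)\leq\frac1e\sqrt{\frac\pi Y}\int_\R\big(2|P(x_0+x+iY)|+1\big)\sqrt{p(x)}\,dx.
\]
\end{lemma}

\begin{proof}
Assume that $x_0=0$. Let $U:=\log|P+\sqrt{P^2-1}|$, with the root chosen so that $U\geq0$. This is the Green function of the complement of $[-1,1]$ composed with $P$. It is continuous, subharmonic, and bounded on the strip. It vanishes on $\R$, and $U\leq\log(2|P|+1)$. Comparison with the Poisson integral for the strip gives
\[
U(iy)\leq\frac1{2Y}\int_\R\frac{\sin(\pi y/Y)}{\cosh(\pi x/Y)+\cos(\pi y/Y)}\,U(x+iY)\,dx,\qquad0<y<Y.
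\]
Near the origin, $U=|\operatorname{Im}\arccos P|$. We divide by $y$ and let $y\to0$. With $V(x):=2|P(x+iY)|+1$, this gives
\[
\frac{Y|P'(0)|}{\sqrt{1-P(0)^2}}\leq\int p\log V=\frac12\int p\log p+\int p\log\frac V{\sqrt p}.
\]
By Jensen's inequality the last integral is at most $\log\int V\sqrt p$. Inserting the value of the entropy proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sobolev}}\label{sec:sobolev}

\begin{proof}
Theorem \ref{thm:main}(b) and \eqref{eq:Isob} show that, for $h\leq1/(8\sqrt d)$,
\begin{equation}\label{eq:sobtwo}
\beta^{-s}e^{-sh^2}\leq\frac{\E_s(h)}{C_{d,s}h^\nu}\leq\frac{16}{\sqrt3}\,\beta^s.
\end{equation}
Here we used $d+2\nu=2s$ and $(1+R^{-2})^{1/2}\leq e^{h^2}$. Since $s>1/2$, this applies when $h\leq1/(200s\sqrt d)$. In that range $\beta^s\leq e^{1/20}$ and $sh^2\leq10^{-4}$. The left side of \eqref{eq:sobtwo} then exceeds $0.95$, and the right side is less than $10$.
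\end{proof}

\subsection{Proof of Theorem \ref{thm:asymptotic}}\label{sec:asymptotic}

\begin{proof}
{\it Lower bound.} Take $\rho$ as in \eqref{eq:toruslower}. Let $S$ be the set of $k\in\Z^d$ with $\rho<|2\pi k_1|<2\rho$, and put $k^*:=k-\operatorname{sign}(k_1)(\rho/\pi)\bfe_1$. The frequencies $k$ and $k^*$, for $k\in S$, are all distinct. The function
\[
g(x):=\sum_{k\in S}\frac{e^{2\pi ik\cdot x}+e^{2\pi ik^*\cdot x}}{\omega_k+\omega_{k^*}}
\]
is real and vanishes on $Z_\rho$. With $\Sigma:=\sum_{k\in S}(\omega_k+\omega_{k^*})^{-1}$, we have $g(0)=2\Sigma$ and $\|g\|_K^2=\Sigma$. Thus $\E_s(h)^2\geq4\Sigma$.

As $h\to0$, we have $\rho/R\to1$, and $\rho^{2\nu}\Sigma$ converges as a Riemann sum in the variable $\xi=2\pi k/\rho$. Dividing by the integral formula for $B$ gives
\[
\liminf_{h\to0}\frac{\E_s(h)^2}{(C_{d,s}h^\nu)^2}\geq4\,\mathbb E\bigg[\frac{{\bf 1}_{\{\xi_1<2\}}}{1+\big(1-4(\xi_1-1)/|\xi|^2\big)^s}\bigg],
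\]
where $\xi$ has density proportional to $|\xi|^{-2s}$ on $\{\xi_1>1\}$. The probability that $\xi_1>r$ is $r^{-2\nu}$ for $r\geq1$. The vector $(\xi_2,\dots,\xi_d)/\xi_1$ has density proportional to $(1+|y|^2)^{-s}$. So as $s\to\infty$, the variable $2s(\xi_1-1)$ converges in law to a standard exponential variable, and $|\xi|\to1$ in probability. The integrand is bounded by one, and hence the right side tends to
\[
4\int_0^\infty\frac{e^{-x}}{1+e^{-2x}}\,dx=\pi.
\]

{\it Upper bound.} In what follows, $s$ is large and $h$ is sufficiently small in terms of $s$ and $d$. The symbols $o$ and $O$ refer to $s\to\infty$ and are uniform in the other quantities. Put $Y:=\nu+1/2$ and $\epsilon:=\nu^{-2/3}$.

Let $g$ be as in \eqref{eq:zeros}, and let $M:=\|g\|_{L^\infty}/(C_{d,s}h^\nu)$. Theorem \ref{thm:sobolev} gives $M\leq10$, and we may assume that $M\geq1$. Restrict $g$ to a line $z+\R\theta$ as in Appendix \ref{sec:upper}, and rescale:
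\[
G(x):=\frac{g(z+x\theta/R)}{C_{d,s}h^\nu}=\sum_{k\in\Z^d}G_ke^{i\xi_kx},\qquad\xi_k:=\frac{2\pi k\cdot\theta}{R}.
\]
Then $G(0)=M=\sup|G|$, and $G(t)=0$ for some $0<t\leq\pi/2$. With $v_k:=\omega_k^{-1}(C_{d,s}h^\nu)^{-2}$, we have $\sum_k|G_k|^2/v_k\leq1$. Let $\mu:=\sum_kv_k\delta_{\xi_k}$, which is an even measure. By Lemma \ref{lem:regular}(ii) and \eqref{eq:Isob}, for fixed $s$,
\begin{equation}\label{eq:weak}
\mu(\{|\xi|>r\})\longrightarrow r^{-2\nu}\quad\text{as }h\to0,\quad\text{uniformly in $\theta$ and in }r\in[1/2,2].
\end{equation}

We split $G=G_{\rm low}+G_++G_-+G_{\rm high}$. The part $G_{\rm high}$ contains the terms with $|\xi_k|>1+\epsilon$. The part $G_{\rm low}$ is obtained from the trapezoidal multiplier that equals one for $|\xi|\leq1-2\epsilon$ and zero for $|\xi|\geq1-\epsilon$. What remains has frequencies in $1-2\epsilon<|\xi|\leq1+\epsilon$, and $G_+$ and $G_-$ are its parts with positive and negative frequencies.

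By the Cauchy--Schwarz inequality and \eqref{eq:weak}, we have $|G_{\rm high}|\leq\delta:=2(1+\epsilon)^{-\nu}$ on $\R$. Note that $Y\sqrt\delta=o(1)$. The function $P:=(G-G_{\rm high})/(M+\delta)$ satisfies the hypotheses of Lemma \ref{lem:strip}. Moreover, $P(0)\geq1-2\delta$ and $|P(t)|\leq\delta$. Choose a subinterval of $[0,t]$ on which $P$ passes from $P(0)$ to $P(t)$, and lies strictly between these values in the interior. The mean value theorem for $\arccos P$ provides a point $x_0$ with
\[
\frac{|P'(x_0)|}{\sqrt{1-P(x_0)^2}}\geq\frac{\pi/2-O(\sqrt\delta)}{\pi/2}.
\]
At this point the left side of the inequality in Lemma \ref{lem:strip} is at least $(1-o(1))e^Y$.

We now estimate the right side. The trapezoidal multiplier is a combination of two triangular ones, and its kernel has $L^1$ norm at most $2/\epsilon$. Since $G_{\rm low}$ has exponential type at most $1-\epsilon$, the Phragm\'en--Lindel\"of principle gives
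\[
|G_{\rm low}(x+iY)|\leq\frac{2M}{\epsilon}e^{(1-\epsilon)Y}=o(e^Y).
\]
Positive frequencies are damped in the upper half-plane, so $|G_+(x+iY)|\leq2(1-2\epsilon)^{-\nu}=o(e^Y)$. Because $\int\sqrt p=\sqrt{\pi Y}$, the lemma yields
\begin{equation}\label{eq:M}
(1-o(1))Me^Y\leq\frac2e\sqrt{\frac\pi Y}\,Q,\qquad Q:=\int_\R|G_-(x_0+x+iY)|\sqrt{p(x)}\,dx.
\end{equation}

Write $Q=\int G_-(x_0+x+iY)\phi(x)\,dx$ with $|\phi|=\sqrt p$, and let $\Phi(\xi):=\int\phi(x)e^{i\xi x}\,dx$. Then $\int|\Phi|^2=2\pi$. As $g$ is real, $\sum_{\xi_k<0}|G_k|^2/v_k\leq1/2$. With $N:=[-1-\epsilon,-1+2\epsilon)$, the Cauchy--Schwarz inequality gives
\[
Q^2\leq\frac12\int_N|\Phi(\xi)|^2e^{2Y|\xi|}\,d\mu(\xi).
\]
The function $\Phi$ and its derivative have bounds that depend only on $Y$. By \eqref{eq:weak} and integration by parts, we may therefore replace $d\mu$ by $\nu|\xi|^{-2Y}d\xi$, with an error that tends to zero with $h$, uniformly in $g$. On $N$ we have
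\[
e^{2Y|\xi|}|\xi|^{-2Y}=e^{2Y+O(Y\epsilon^2)}=(1+o(1))e^{2Y}.
\]
Hence $Q^2\leq(1+o(1))\pi\nu e^{2Y}$. Inserting this into \eqref{eq:M} gives $M\leq2\pi/e+o(1)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:analytic}}\label{sec:analytic}

\begin{proof}
Constants in this proof depend on $d$ and $\sigma$. We have $\sigma R\leq s\leq\sigma R+1$, so $s>d/2$ for small $h$ and $\beta^s$ is bounded. By \eqref{eq:sobtwo} and \eqref{eq:stirling},
\[
\E_s(h)\leq Cs^{-(d+1)/4}R^{d/2-s}\leq CR^{(d-1)/4-s}.
\]
Each $f\in\mathcal A_\sigma$ satisfies
\[
\|f\|_{W^s(\T^d)}\leq\sup_{r\geq0}\,(1+r)^se^{-\sigma r}\leq e^\sigma\Big(\frac{s}{e\sigma}\Big)^s\leq CR^se^{-\sigma R}.
\]
The product of these two estimates is the upper bound.

For the converse, $\mathcal A_\sigma$ is the unit ball for the regular weight $w(r)=e^{2\sigma r}$. Let $r\geq1$. On the set where $r<\xi_1<r+1$ and $|(\xi_2,\dots,\xi_d)|<\sqrt r$, we have $|\xi|\leq r+2$. Therefore $I(r)\geq c\,r^{(d-1)/2}e^{-2\sigma r}$. Since $\beta R-R$ is bounded, the claim follows from Theorem \ref{thm:main}(b) and the remark after \eqref{eq:zeros}.
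\end{proof}

\subsection{Proof of Proposition \ref{prop:mixed}}\label{sec:mixed}

\begin{proof}
If $|2\pi k\cdot\theta|>r$, then $|2\pi k_j|>r/\sqrt d$ for some $j$. Summing the product weight over these $d$ sets gives $T(r)\leq Cr^{1-2s}$. The upper bound follows from Theorem \ref{thm:upper}(a) with $b=1/2$.

The weight is even and nondecreasing in $|k_1|$. So Lemma \ref{lem:alias} applies, and \eqref{eq:toruslower} holds. Keeping only the multiples of $\bfe_1$ in that sum gives
\[
\E(h)^2\geq\sum_{|2\pi j|>R+\pi}(1+4\pi^2j^2)^{-s}\geq c\,h^{2s-1}.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:sphere}}\label{app:C}

\subsection{Proof of Theorem \ref{thm:sphere}}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}(a). For the lower bound, let $L$ be the integer with $R<L\leq R+1$, and let
\[
Z:=\big\{x\in\S^{d-1}\colon\operatorname{Re}\,(x_1+ix_2)^L=0\big\}.
\]
Any point can be moved into $Z$ by rotating its first two coordinates through an angle of at most $\pi/(2L)<h$. Hence $Z$ contains a finite set with mesh norm less than $h$. Since $Z$ has no isolated points, a small perturbation within $Z$ removes all antipodal pairs.

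Write $\cos^nt=\sum_jv_n(j)e^{ijt}$. These binomial coefficients are even in $j$, and they decrease with $|j|$ within each parity class. Thus Lemma \ref{lem:alias} applies with $D=\Z$, $v=v_n$, and $\rho=L$. Let $g_n$, $F_n$, and $\tau_n$ be the resulting objects, and note that $\sum_nb_n\tau_n=T(L)$. With $\gamma(t):=(\cos t,\sin t,0,\dots,0)$, define the real tensor
\[
U_n:=\frac1{2\pi}\int_0^{2\pi}\gamma(t)^{\otimes n}\sum_j\frac{F_n(j)}{v_n(j)}e^{ijt}\,dt.
\]
Since $\langle\gamma(t)^{\otimes n},\gamma(t')^{\otimes n}\rangle=\cos^n(t-t')$, we have $|U_n|^2=\sum_jF_n(j)^2/v_n(j)\leq4\tau_n$. If $x_1+ix_2=re^{i\varphi}$, then $\langle U_n,x^{\otimes n}\rangle=r^ng_n(\varphi)$. This vanishes on $Z$; for $n=0$ note that $g_0=0$.

The map $x\mapsto(\sqrt{b_n}\,x^{\otimes n})_{n\geq0}$ is a feature map for $K$. Consequently, $g(x):=\sum_nb_n\langle U_n,x^{\otimes n}\rangle$ belongs to $H_K$, and
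\[
\|g\|_K^2\leq\sum_nb_n|U_n|^2\leq4T(L),\qquad g|_Z=0,\qquad g(\bfe_1)=2T(L).
\]
By \eqref{eq:zeros}, $\E(h)^2\geq T(L)\geq T(R+1)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ntk}}

\begin{proof}
In terms of $u=x\cdot y$, the kernel equals
\[
u\,q(u)+\frac1\pi+\int_0^uq(y)\,dy,\qquad q(u):=\frac12+\frac{\arcsin u}{\pi}.
\]
It is therefore of the form \eqref{eq:dot}. Let $k(t)$ be the kernel as an even $2\pi$-periodic function of the angle. In the sense of distributions,
\[
k''+k=\frac4\pi|\sin t|-\frac2\pi(\delta_0+\delta_\pi).
\]
Comparing Fourier coefficients, we find that $a_j=0$ for odd $j$ with $|j|\geq3$, and
\[
a_j=\frac{2(j^2+3)}{\pi^2(j^2-1)^2}\qquad\text{for even }j.
\]
Hence $rT(r)$ lies between two positive absolute constants for $r\geq1/2$. The corollary follows from Theorem \ref{thm:sphere} with $b=1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{adcock} B.~Adcock, M.~Gataric, and J.~L.~Romero. Computing reconstructions from nonuniform Fourier samples: Universality of stability barriers and stable sampling rates. arXiv:1606.07698.

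\bibitem{baran} M.~Baran. Bernstein type theorems for compact sets in $\R^n$. {\it J. Approx. Theory}, 69:156--166, 1992.

\bibitem{beurling} A.~Beurling. Local harmonic analysis with some applications to differential operators. In {\it The Collected Works of Arne Beurling}, vol.~2. Birkh\"auser, 1989.

\bibitem{bietti} A.~Bietti and J.~Mairal. On the inductive bias of neural tangent kernels. In {\it Advances in Neural Information Processing Systems}, 2019.

\bibitem{boas} R.~P.~Boas. {\it Entire Functions}. Academic Press, 1954.

\bibitem{krieg} D.~Krieg and M.~Sonnleitner. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.

\bibitem{li} W.~Li. Generalization error of minimum weighted norm and kernel interpolation. arXiv:2008.03365.

\bibitem{madych} W.~R.~Madych and S.~A.~Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. {\it J. Approx. Theory}, 70:94--114, 1992.

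\bibitem{olevskii} A.~Olevskii and A.~Ulanovskii. On Beurling's sampling theorem in $\R^n$. arXiv:1106.0576.

\bibitem{pesenson} I.~Pesenson. A sampling theorem on homogeneous manifolds. {\it Trans. Amer. Math. Soc.}, 352:4257--4269, 2000.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{rieger} C.~Rieger and B.~Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. {\it Adv. Comput. Math.}, 32:103--129, 2010.

\bibitem{stein} M.~L.~Stein. {\it Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.

\bibitem{wendland} H.~Wendland. {\it Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem{wenzel} T.~Wenzel. Sharp inverse statements for kernel approximation: Superconvergence and saturation. arXiv:2601.01808.

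\end{thebibliography}

\end{document}
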